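# Tight Approximation Ratios for Causal Control of Energy-Harvesting Networks with Imperfect Batteries and I.I.D. Inputs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study utility maximization in multi-hop energy-harvesting networks whose batteries have finite capacity, conversion loss, and storage efficiency $\eta\in(0,1]$. Existing Lyapunov guarantees are additive and do not vanish for a fixed battery. We ask what fraction of the best causal utility can be attained efficiently. We assume i.i.d. states, discarded overflow, and rates that fall at most proportionally when powers are scaled down, as in Gaussian interference channels. We also assume a solver for a per-slot max-weight problem with convex energy costs.

Up to an arbitrarily small additive term, a statistics-free algorithm attains the fraction $1/2-\epsilon$ for every topology, battery capacity, and joint law of harvests and channels. Its work is polynomial for fixed $\eta$ and $\epsilon$. If each harvest covers the largest possible leakage, as with constant harvests or $\eta=1$, one solver call per slot attains $1/(1+\eta)$. Conversely, beating $1/(1+\eta)$ is NP-hard in this class, even when the per-slot problem is easy. Thus $1/(1+\eta)$ is the exact threshold for this class, and $1/2$ is the best constant valid for all batteries.

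## I. Introduction

An energy-harvesting (EH) node can spend only what it has collected and managed to keep. Optimal schedules for harvests known in advance were found for ideal batteries in [2] and for leaky ones in [3]. When the future is unknown, the optimal policy solves a dynamic program whose state contains every battery level in the network.

Lyapunov optimization avoids this program. With ideal batteries it approaches the optimum as the capacity grows, needs no statistics, and solves one max-weight problem per slot [4], [5]. Wang, Ma, Zhang, and Zhou [1] extended the method to batteries with finite capacity, conversion loss, and leakage; see also [6]. They observed that their bound on the optimality gap need not vanish under leakage, however large the battery is. The bound can also exceed the optimum itself. For the parameters simulated in [1] with $V=30$, it is above 98, while the utility is at most $4\ln 4<6$.

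This leaves open how well an efficient controller can do with a *given* imperfect battery. We measure performance against the best causal controller with unlimited computation. Under the assumptions of Sections II and III-A, and up to an arbitrarily small additive term, we prove the following.

1. The fraction $1/2-\epsilon$ is attainable for every battery capacity and every i.i.d. state law. The number of max-weight calls and the remaining work are polynomial for fixed $\eta$ and $\epsilon$.
2. One max-weight call per slot attains $1/(\kappa+\eta)$. The parameter $\kappa\ge1$ is at most the peak-to-mean ratio of the harvest, and equals 1 for constant harvests and for $\eta=1$.
3. For every rational $\eta\in(0,1]$, exceeding $1/(1+\eta)$ is NP-hard, already for Gaussian interference networks with $\kappa=1$ and an easy max-weight problem. For $\eta<1$ this holds with arbitrarily large batteries.

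The closest EH result is that of Shaviv and Özgür [7], whose fixed-fraction policy is within a factor of two on a single link without leakage. Our second result adapts their idea. Asgari and Neely [8] treat one leaky store and bound the regret against a parametric policy class. We know of no earlier constant-factor guarantee for general interference networks with arbitrary imperfect batteries.

Our factor-two argument adapts an idea of Rusmevichientong, Sumida, and Topaloglu [9] from revenue management. They choose actions as if no resource had been used, and build separable value functions from those actions. The Markov-modulated version of this approach [10] takes time that grows with the number of exogenous states, which here is exponential in the network size. The methods of [11], [12] avoid that dependence for convex and packing problems, with additive guarantees. We avoid it by proving that a planning horizon depending only on $\eta$ and $\epsilon$ loses only an $\epsilon$ *fraction* of the optimum.

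On the negative side, hardness for some constant close to one is known for online matching [13]. An integrality gap of $1/2$ is known for a relaxation of online combinatorial allocation [14]. Our lower bound applies to all efficient algorithms and matches the upper bound for $\kappa=1$.

Section II describes the model. Section III presents the algorithms, their guarantees, and the hardness result. Section IV concludes, and the proofs are in the Appendix.

## II. System Models

We use the slotted model of [1], except that energy exceeding the battery capacity is discarded. The network has $N$ nodes and a set of directed links $[n,m]$, with in- and out-degrees at most $d_{\max}$.

### A. Network Traffic and EH Model

Flows are indexed by their destination $c$. In slot $t$, node $n\neq c$ admits an amount $R_n^c(t)\in[0,R_{\max}]$ of flow $c$. Node $n$ harvests $e_n(t)\in[0,e_n^{\max}]$, and the channel state is $\mathbf S(t)$.

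The state $\omega(t)=(\mathbf e(t),\mathbf S(t))$ is observed at the start of the slot. It is i.i.d. over slots and takes finitely many values. Its law is otherwise arbitrary, and is unknown to our algorithms. None of our bounds depends on the number of states.

### B. Transmission Model

The controller chooses link powers $\mathbf P\ge0$ such that
$$p_n:=\sum_m P_{[n,m]}\le P_{\max}.$$
Link $[n,m]$ then has rate $\mu_{[n,m]}(\mathbf S,\mathbf P)\in[0,\mu_{\max}]$, continuous in $\mathbf P$. This rate is divided into offered amounts $\mu^c_{[n,m]}$. Data are conserved, and each node sends the offered amounts as far as its backlog permits. The queues start empty, $Q_c^c\equiv0$, and
$$Q_n^c(t+1)\le\Big[Q_n^c(t)-\sum_m\mu^c_{[n,m]}(t)\Big]^++\sum_m\mu^c_{[m,n]}(t)+R_n^c(t).\tag{1}$$

### C. Imperfect Battery Model

Each battery has capacity $E_{\max}<\infty$, conversion efficiency $\xi\in(0,1]$, and storage efficiency $\eta\in(0,1]$. It starts empty, permits $p_n\le\xi\eta E_n$, and evolves as
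$$E_n(t+1)=\min\{\eta E_n(t)-p_n(t)/\xi+\xi e_n(t),\,E_{\max}\}.$$

We work with the available power $A_n=\xi\eta E_n$. It never exceeds
$$B_n:=\min\{\xi\eta E_{\max},\ \xi^2\eta e_n^{\max}/(1-\eta)\},$$
where the second term is infinite if $\eta=1$. Nodes with $e_n^{\max}=0$ never transmit and are omitted from all energy formulas. Put $B=\max_nB_n$ and $a_n=\min\{\xi^2\eta e_n,B_n\}$. The battery constraints become
$$p_n(t)\le A_n(t),\qquad A_n(t+1)=f_n\big(A_n(t)-p_n(t),\omega(t)\big),\tag{2}$$
where
$$f_n(x,\omega):=\min\{\eta x+a_n,\,B_n\}.$$
The map $f_n(\cdot,\omega)$ is concave, nondecreasing, and 1-Lipschitz.

Let $\kappa\in[1,\infty]$ be the least number such that
$$\mathbb E\max\{a_n,(1-\eta)B_n\}\le\kappa\,\mathbb E a_n\quad\text{for all }n.\tag{3}$$
Thus $\kappa=1$ exactly when every harvest covers the largest possible leakage $(1-\eta)B_n$. This holds if $\eta=1$ or if $e_n\equiv e_n^{\max}$. In general, $\kappa\le\max_n e_n^{\max}/\mathbb Ee_n$.

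### D. Network Utility Maximization

A policy is *causal* if its decisions in slot $t$ depend only on $\omega(0),\dots,\omega(t)$ and private randomness. Write
$$\bar r_n^c(t)=\frac1t\sum_{s<t}\mathbb ER_n^c(s).$$
Let $\Lambda$ be the set of limit points of $\bar{\mathbf r}(t)$ under feasible causal policies with $\mathbb EQ_n^c(t)/t\to0$ for all $n,c$.

The utilities $U_n^c$ are concave, nondecreasing, and $g_{\max}$-Lipschitz, with $U_n^c(0)=0$. Following the literature on imperfect scheduling [15], [16], define
$$U^{opt}(\alpha):=\sup_{\mathbf r\in\Lambda}\sum_{n,c}U_n^c(\alpha r_n^c),\qquad U^{opt}:=U^{opt}(1).$$
Concavity gives $U^{opt}(\alpha)\ge\alpha U^{opt}$ for $\alpha\in[0,1]$. This benchmark may use the state law and unlimited computation. Unlike the benchmark of [1], it may not see the future.

## III. Dynamic Resource Management Scheme

### A. Properties of the Rate-Power Function

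For $\boldsymbol\theta\in[0,1]^N$, let $\boldsymbol\theta\circ\mathbf P$ have entries $\theta_nP_{[n,m]}$. We assume two properties.

**Property 1.** There is a known constant $\delta_1$ with $\mu_{[n,m]}(\mathbf S,\mathbf P)\le\delta_1P_{[n,m]}$.

**Property 2.** For every $\boldsymbol\theta\in[0,1]^N$, we have $\mu_{[n,m]}(\mathbf S,\boldsymbol\theta\circ\mathbf P)\ge\theta_n\mu_{[n,m]}(\mathbf S,\mathbf P)$.

These differ from the two properties assumed in [1], but both examples of that paper satisfy them.

*Example (Gaussian channels).* Let
$$\mu_{[n,m]}=\ln\Big(1+\frac{|h_{[n,m]}|^2P_{[n,m]}}{\sigma^2+\sum_{[n',m']\ne[n,m]}|h_{[n',m]}|^2P_{[n',m']}}\Big).\tag{4}$$
Property 1 holds with $\delta_1=\max|h_{[n,m]}|^2/\sigma^2$. Scaling by $\boldsymbol\theta$ multiplies the ratio inside the logarithm by at least $\theta_n$. Since $\ln(1+\theta x)\ge\theta\ln(1+x)$, Property 2 holds. The same argument covers orthogonal links.

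For link weights $w_{[n,m]}\in[0,1]$, define the *reward* of node $n$ as
$$v_n(\mathbf S,\mathbf P)=\sum_mw_{[n,m]}\mu_{[n,m]}(\mathbf S,\mathbf P).$$
Then $v_n\le\delta_1p_n$, so the total reward in a slot is at most
$$C:=N\delta_1B.$$
Let $\Phi(\mathbf w)$ be the supremum, over causal power policies obeying (2), of the limit superior of the expected total reward per slot.

We assume a deterministic solver for the *per-slot problem*
$$\max_{\mathbf P\ge0}\ \sum_n\big[v_n(\mathbf S,\mathbf P)-\chi_n(p_n)\big]\quad\text{s.t. } p_n\le\min\{z_n,P_{\max}\}.\tag{5}$$
Here the $z_n$ are given caps, and each cost $\chi_n$ is convex, nondecreasing, and piecewise linear, with $\chi_n(0)=0$. The power allocation step of [1] has this form with linear costs.

### B. The Proposed Algorithm

An outer layer sets link weights from the data queues, and one of two schedulers allocates power.

**Initialization.** Choose a tolerance $\delta>0$. For Scheduler I, set $H=1$. For Scheduler II, which requires $\eta<1$, choose $\epsilon\in(0,1/2)$ and set
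$$K=\Big\lceil\frac{\ln(1/\epsilon)}{\ln(1/\eta)}\Big\rceil,\qquad H=\lceil K/\epsilon\rceil,\qquad\rho=\eta^K\le\epsilon.$$
In both cases, set
$$M=\lceil(8HC/\delta)^2\rceil,\qquad L=\lceil2C(M+1)/\delta\rceil,\qquad T=H(M+L),\tag{6}$$
$$D=R_{\max}+d_{\max}\mu_{\max},\qquad\Theta=TD,\qquad V=2N^2D^2T/\delta.$$

Time is divided into *epochs* of $T$ slots. The following choices are made at the start of an epoch and kept throughout it.

- **Data admission.** Choose $R_n^c\in[0,R_{\max}]$ to maximize $VU_n^c(R_n^c)-Q_n^cR_n^c$.
- **Routing.** Let $W_{[n,m]}=\max_c[Q_n^c-Q_m^c-\Theta]^+$. A link with positive weight offers its whole rate to a maximizing flow. Other links carry no data.
- **Power allocation.** Start the scheduler afresh with $\mathbf w=\mathbf W/(g_{\max}V)$.

This layer is a frame-based version of the backpressure rule in [1], [5]. Both schedulers observe the first $HM$ slots of the epoch without transmitting.

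**Scheduler I.** Let $\mathbf P(\boldsymbol\lambda,\omega)$ solve (5) with caps $B_n$ and costs $\chi_n(p)=\lambda_np$. Set $\boldsymbol\lambda^1=0$ and $\gamma=\delta_1/(B\sqrt M)$. In observation slot $i$, with state $\omega^i$, compute the node powers $p_n^i$ of $\mathbf P(\boldsymbol\lambda^i,\omega^i)$ and update
$$\lambda_n^{i+1}=[\lambda_n^i+\gamma(p_n^i-a_n^i)]^+.\tag{7}$$

Then set virtual levels $X_n=0$. In each of the remaining $L$ slots:

1. Draw $i$ uniformly from $\{1,\dots,M\}$ and compute $\mathbf P=\mathbf P(\boldsymbol\lambda^i,\omega)$, with node powers $p_n$.
2. Transmit $\boldsymbol\theta\circ\mathbf P$, where $\theta_n=X_n/B_n$.
3. Update
$$X_n\leftarrow\tilde\eta_n(X_n-\theta_np_n)+a_n,\qquad\tilde\eta_n:=\min\{\eta,\,1-a_n/B_n\}.\tag{8}$$

**Scheduler II.** Store the observed states as $\omega_j^i$, for $1\le j\le H$ and $1\le i\le M$. The rest of the epoch consists of $L$ *frames* of $H$ slots.

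The scheduler keeps virtual levels $\mathbf X$ and *idle levels* $\mathbf Z$. The idle levels are those that would result from spending nothing in the current frame. Write $\mathbf f(\mathbf Z,\omega)=(f_n(Z_n,\omega))_n$.

Starting from $h_{n,H+1}\equiv0$, define the following for $j=H,\dots,1$ and $x\in[0,B_n]$. First,
$$\psi_{n,j}(x\mid\mathbf Z,\omega)=h_{n,j+1}\big(f_n(x,\omega)\mid\mathbf f(\mathbf Z,\omega)\big).\tag{9}$$
Next, let the *proposal* $\hat{\mathbf P}_j(\mathbf Z,\omega)$ solve (5) with caps $Z_n$ and costs
$$\chi_n(p)=\psi_{n,j}(Z_n)-\psi_{n,j}(Z_n-p).$$
Denote its node powers and rewards by $\hat p_{n,j}$ and $\hat v_{n,j}$. Finally,
$$G_{n,j}(x\mid\mathbf Z,\omega)=\max_{\theta\in[0,1],\ \theta\hat p_{n,j}\le x}\big\{\theta\hat v_{n,j}+\psi_{n,j}(x-\theta\hat p_{n,j})\big\},\tag{10}$$
$$h_{n,j}(x\mid\mathbf Z)=\frac1M\sum_{i=1}^MG_{n,j}(x\mid\mathbf Z,\omega_j^i).\tag{11}$$
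By backward induction, all three functions are concave, nondecreasing, and piecewise linear in $x$, with values in $[0,H\delta_1B]$. The costs are therefore admissible in (5).

The first frame starts with $\mathbf X=\mathbf Z=0$. In slot $j$ of a frame:

1. Compute $\hat{\mathbf P}_j(\mathbf Z,\omega)$, and let $\theta_{n,j}$ attain the maximum in (10) at $x=X_n$.
2. Transmit $(1-\rho)\,\boldsymbol\theta_j\circ\hat{\mathbf P}_j$.
3. Update $X_n\leftarrow f_n(X_n-\theta_{n,j}\hat p_{n,j},\omega)$ and $\mathbf Z\leftarrow\mathbf f(\mathbf Z,\omega)$.

At the end of a frame, both $\mathbf X$ and $\mathbf Z$ are reset to $\rho\mathbf Z$. We write $\mathbf z^k$ for their common value at the start of frame $k$.

**Remark 1.** Scheduler I makes one solver call per slot. Scheduler II evaluates (9)–(11) recursively, only at the vectors $\mathbf Z$ that it needs. This takes at most $HM^{H-1}$ calls per slot. Each of (9) and (10) adds at most one linear piece, so every function has at most $(3M)^H$ pieces. For fixed $\eta$ and $\epsilon$, the work is polynomial in $N$ and $\delta_1B/\delta$.

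### C. Feasibility Guarantee

Both schedulers act on virtual levels, so we must check that the real batteries can supply the power.

**Proposition 1.** *With either scheduler, on every sample path, the transmitted powers satisfy (2) and $Q_n^c(t)\le g_{\max}V+\Theta$. In particular, all weights $w_{[n,m]}$ lie in $[0,1]$.*

*Proof.* See Appendix A. ∎

No lower bound on $E_{\max}$ is needed.

### D. Approximation Ratio

Fix $\mathbf w$. Let $J(\mathbf z)$ be the best expected reward of a causal policy over $H$ slots, starting from battery levels $\mathbf z$. The first lemma compares one frame of Scheduler II with this value.

**Lemma 1.** *A frame started from a fixed $\mathbf X=\mathbf Z=\mathbf z$ satisfies*
$$\mathbb E\sum_{j=1}^H\sum_n\theta_{n,j}\hat v_{n,j}\ge\frac12J(\mathbf z)-\frac{4H^2C}{\sqrt M},$$
*where the expectation includes the stored samples.*

*Proof.* See Appendix B. ∎

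Next we show that short frames suffice. Starting each frame from empty batteries would not work. If harvests are rare and the signal-to-noise ratio is high, energy that has almost entirely leaked away can still earn most of the reward. The small reserve $\rho\mathbf Z$ resolves this difficulty.

**Lemma 2.** *For every $k\ge1$,*
$$\mathbb EJ(\mathbf z^k)\ge(H-K)\Phi(\mathbf w)-C\rho^{k-1}.$$

*Proof.* See Appendix C. ∎

**Remark 2.** The relative loss $K/H\le\epsilon$ does not depend on the network size, channel gains, battery capacity, or state law.

**Proposition 2.** *Let $\alpha=1/(\kappa+\eta)$ for Scheduler I and $\alpha=1/2-\epsilon$ for Scheduler II. For every $\mathbf w$, the expected reward of an epoch is at least $T(\alpha\Phi(\mathbf w)-\delta)$.*

*Proof.* See Appendix D. ∎

**Proposition 3.** *With $\alpha$ as in Proposition 2, for every positive multiple $t$ of $T$,*
$$\sum_{n,c}U_n^c(\bar r_n^c(t))\ge U^{opt}(\alpha)-(g_{\max}+1)\delta.\tag{12}$$

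*Proof.* See Appendix E. ∎

### E. Computational Limit

Problem (5) can itself be NP-hard. The next result shows that imperfect batteries create a separate obstacle, which remains when (5) is easy.

**Proposition 4.** *Fix rational $\eta,\xi\in(0,1]$ and $\epsilon>0$. There are a constant $\Gamma>0$ and a family of single-hop networks, with rates (4), utilities $U(r)=r$, and explicitly listed state laws, for which it is NP-hard to distinguish the following cases:*

- *$U^{opt}\ge\Gamma$;*
- *every causal policy has expected average throughput at most $\big(\frac1{1+\eta}+\epsilon\big)\Gamma$ over every horizon.*

*The networks have $\kappa=1$, and $d_{\max}$, $\delta_1$, $B$, and $P_{\max}$ are bounded by constants. In each state, either distinct transmitters do not interfere, or only a constant number of links have nonzero gain. If $\eta<1$, the harvests are constant and any $E_{\max}\ge1/(\xi\eta)$ may be used.*

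*Proof.* See Appendix F. ∎

On these networks, (5) either separates into scalar problems or has constant dimension. Grid search solves it to any inverse-polynomial accuracy in polynomial time.

### F. Main Theorem

**Theorem 1.** *Consider the i.i.d. model of Section II with Properties 1 and 2, and a solver for (5).*

*i) For every $\eta\in(0,1]$ and $\epsilon\in(0,1/2)$, there is a feasible causal algorithm that uses no statistics and achieves (12) with $\alpha=1/2-\epsilon$. This holds for every topology, battery capacity, conversion efficiency, and state law. For fixed $\eta$ and $\epsilon$, its work per slot, epoch length, and queue bounds are polynomial in $N$, $1/\delta$, $\delta_1B$, $D$, and $g_{\max}$.*

*ii) With one linear-cost solver call per slot, (12) is achieved with $\alpha=1/(\kappa+\eta)$. The epoch length and queue bounds are polynomials in the same quantities, independent of $\eta$.*

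*iii) Fix a rational $\eta\in(0,1]$ and $\alpha>1/(1+\eta)$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no randomized controller with polynomial work per slot delivers expected average throughput $\alpha U^{opt}$ over a polynomial horizon on all networks of Proposition 4, where $\epsilon<\alpha-1/(1+\eta)$. This holds even if the controller is given the state law.*

*Proof.* Parts i) and ii) follow from Propositions 1–3 and Remark 1. In part i), use Scheduler II when $\eta<1$. When $\eta=1$, we have $\kappa=1$, and Scheduler I gives $\alpha=1/2$.

For part iii), repeated simulation of such a controller estimates its expected throughput to any constant accuracy in polynomial time. This distinguishes the two cases of Proposition 4. ∎

**Remark 3.** The queues are polynomially bounded, so our delivered rates approach the admitted rates in polynomial time. Parts ii) and iii) therefore identify $1/(1+\eta)$ as the threshold for $\kappa=1$. Parts i) and iii) identify $1/2$ as the best constant valid for all batteries.

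**Remark 4.** Exact solutions of (5) are not essential. An additive solver error $\delta'$ increases $\delta$ in Proposition 2 by at most $\delta'$, provided Scheduler I mutes nodes with $\lambda_n>\delta_1$. If the solver attains a fraction $\beta$ of the optimum of (5), Scheduler II achieves $\alpha=\beta/(1+\beta)-\epsilon$. The changes are indicated in Appendices B and D.

**Remark 5.** Three limitations should be noted.

- The exponent $H$ grows as $\eta\to1$ or $\epsilon\to0$, so Scheduler II is not a practical method. Scheduler I has no such exponent. For the harvest law simulated in [1], $\kappa\le2$ and its ratio is at least $1/3$.
- For a fixed $\eta<1$ and unrestricted harvests, the threshold lies between $1/2$ and $1/(1+\eta)$. We do not determine it.
- The hard networks can empty a full battery in one slot. Proposition 4 does not restrict performance when the peak power is small relative to the stored energy.

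## IV. Conclusions

We studied efficient causal control of EH networks with fixed imperfect batteries, under i.i.d. states, Properties 1 and 2, and access to a per-slot solver. Essentially half of the causal optimum is attainable without statistics for every such battery. No larger universal fraction is attainable unless $\mathrm{NP}\subseteq\mathrm{BPP}$. When harvests cover leakage, the exact threshold is $1/(1+\eta)$, and one max-weight computation per slot reaches it. Under the same complexity assumption, a nonvanishing worst-case loss under leakage is unavoidable for every efficient method, including those outside the Lyapunov framework.

## Appendix

### A. Proof of Proposition 1

*Scheduler I.* We show that $0\le X_n\le A_n$ throughout the transmission phase. This holds at the start. Since $p_n\le B_n$, the expenditure satisfies $\theta_np_n\le X_n\le A_n$. The updated $X_n$ in (8) is nonnegative and at most $\eta(A_n-\theta_np_n)+a_n$. It is also at most $\tilde\eta_nB_n+a_n\le B_n$. Hence it is at most the updated $A_n$.

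*Scheduler II.* We show that
$$A_n\ge(1-\rho)X_n+\rho Z_n.\tag{13}$$
This holds when the first frame starts. Put $y=\theta_{n,j}\hat p_{n,j}\le X_n$. By (13), the expenditure $(1-\rho)y$ is feasible. Monotonicity and concavity of $f_n$ give
$$f_n(A_n-(1-\rho)y,\omega)\ge(1-\rho)f_n(X_n-y,\omega)+\rho f_n(Z_n,\omega),$$
so (13) is preserved within a frame. At the end of a frame, (13) implies $A_n\ge\rho Z_n$, which is (13) after the reset.

*Queues.* Suppose all queues obey the bound at the start of an epoch. A queue of size at most $g_{\max}V$ gains at most $\Theta$ during the epoch. If $Q_m^c>g_{\max}V$, then $R_m^c=0$, and $Q_n^c-Q_m^c-\Theta<0$ for every $n$. Such a queue receives nothing. The bound follows by induction, and it implies $W_{[n,m]}\le g_{\max}V$. ∎

### B. Proof of Lemma 1

Condition first on the stored samples. Let $\omega_1,\dots,\omega_H$ be the states in the frame. The idle levels are $\mathbf Z_1=\mathbf z$ and $\mathbf Z_{j+1}=\mathbf f(\mathbf Z_j,\omega_j)$, and they do not depend on any decision. Define
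$$h=\sum_nh_{n,1}(z_n\mid\mathbf z),$$
$$\mathcal E=\sum_{j,n}\mathbb E\sup_x\big|h_{n,j}(x\mid\mathbf Z_j)-\mathbb E_\omega G_{n,j}(x\mid\mathbf Z_j,\omega)\big|.$$
Below, $G_{n,j}$ and $\psi_{n,j}$ are evaluated at $(\mathbf Z_j,\omega_j)$.

Consider any feasible causal expenditures $p_{n,j}$, with battery levels $X_{n,j}$ starting from $\mathbf z$. Put
$$\Delta_j=\sum_n\big[G_{n,j}(X_{n,j})-\psi_{n,j}(X_{n,j}-p_{n,j})\big].$$
By (9), the subtracted term equals $h_{n,j+1}(X_{n,j+1}\mid\mathbf Z_{j+1})$. Therefore
$$\sum_j\Delta_j=h+\sum_{j,n}\big[G_{n,j}(X_{n,j})-h_{n,j}(X_{n,j}\mid\mathbf Z_j)\big].$$
Since $\omega_j$ is independent of $(\mathbf X_j,\mathbf Z_j)$,
$$\Big|\mathbb E\sum_j\Delta_j-h\Big|\le\mathcal E.\tag{14}$$
We apply (14) to three policies.

*The scheduler's virtual policy.* Here $p_{n,j}=\theta_{n,j}\hat p_{n,j}$, and (10) gives $\Delta_j=\sum_n\theta_{n,j}\hat v_{n,j}$. Hence
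$$\mathbb E\sum_{j,n}\theta_{n,j}\hat v_{n,j}\ge h-\mathcal E.\tag{15}$$

*The policy that never transmits.* Here $\mathbf X_j=\mathbf Z_j$. Writing $\Delta_j^0$ for its terms, we have $\mathbb E\sum_j\Delta_j^0\le h+\mathcal E$. Taking $\theta=1$ in (10) shows that $\Delta_j^0$ is at least the objective value of the proposal in (5).

*An arbitrary causal policy.* Monotonicity gives $p_{n,j}\le X_{n,j}\le Z_{n,j}$. Its power vector is therefore feasible in the problem that defines the proposal. Its rewards $v_{n,j}$ satisfy
$$\begin{aligned}\sum_nv_{n,j}&\le\Delta_j^0+\sum_n\big[\psi_{n,j}(Z_{n,j})-\psi_{n,j}(Z_{n,j}-p_{n,j})\big]\\&\le\Delta_j^0+\sum_n\big[\psi_{n,j}(X_{n,j})-\psi_{n,j}(X_{n,j}-p_{n,j})\big]\\&\le\Delta_j^0+\Delta_j.\end{aligned}\tag{16}$$
The three steps use optimality of the proposal, concavity of $\psi_{n,j}$, and $G_{n,j}\ge\psi_{n,j}$, respectively.

Summing (16) and using (14) gives $J(\mathbf z)\le2(h+\mathcal E)$. With (15),
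$$\mathbb E\sum_{j,n}\theta_{n,j}\hat v_{n,j}\ge J(\mathbf z)/2-2\mathcal E.$$

It remains to average $\mathcal E$ over the samples. The function $G_{n,j}$ depends only on the sample batches with index greater than $j$, and $\mathbf Z_j$ is independent of all samples. Given those batches and $\mathbf Z_j$, (11) averages $M$ i.i.d. nondecreasing functions $G$ with values in $[0,H\delta_1B]$. Write
$$G(x)=\int_0^{H\delta_1B}\mathbf 1\{G(x)>s\}\,ds.$$
For each $s$, the integrand is the indicator of a half-line in $x$.

The Dvoretzky–Kiefer–Wolfowitz inequality [17] states that an empirical distribution function from $M$ i.i.d. samples has uniform error above $u$ with probability at most $2e^{-2Mu^2}$. Its expected uniform error is therefore below $2/\sqrt M$. Integrating over $s$ and summing over $j$ and $n$ gives $\mathbb E\mathcal E\le2H^2C/\sqrt M$. ∎

For Remark 4, replace $\Delta_j^0$ in (16) by $\Delta_j^0+\delta'$ or by $\Delta_j^0/\beta$. The use of a sampled look-ahead tree follows [18].

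### C. Proof of Lemma 2

*Step 1: dependence on the initial levels.* We claim that
$$J(\mathbf z')\le J(\mathbf z)+\delta_1\sum_n[z_n'-z_n]^+.\tag{17}$$
Starting from $\mathbf z$, imitate a policy designed for $\mathbf z'$, scaling a node's powers down whenever it lacks energy. A shortfall $s$ costs that node at most $\delta_1s$ in reward and costs the other nodes nothing, by Properties 1 and 2. It also reduces the positive part of the difference between the two battery levels by $s$. The map $f_n$ never increases this positive part. The total shortfall at node $n$ is thus at most $[z_n'-z_n]^+$, which proves (17).

For fixed states, the map $\mathbf z^k\mapsto\mathbf z^{k+1}$ is $\rho$-Lipschitz in each coordinate. For $k'\ge k$, couple $\mathbf z^{k'}$ and $\mathbf z^k$ by giving them the same last $k-1$ frames. They then differ by at most $\rho^{k-1}B$ in each coordinate. By (17),
$$J^*:=\limsup_{k'\to\infty}\mathbb EJ(\mathbf z^{k'})\le\mathbb EJ(\mathbf z^k)+C\rho^{k-1}.$$
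It suffices to prove $J^*\ge(H-K)\Phi(\mathbf w)$.

*Step 2: attributing reward to harvests.* Take any causal policy started from empty batteries. Decompose
$$A_n(t)=\sum_{s<t}A_n(s,t)$$
according to the slot $s$ in which the energy was harvested. Spending and leakage remove the same fraction of every part. The new harvest is then added as a new part, and any overflow again removes the same fraction of every part.

Attribute to the pair $(s,t)$ the reward
$$v(s,t)=\sum_nv_n(t)\frac{A_n(s,t)}{A_n(t)},$$
with $0/0=0$. Then $\sum_sv(s,t)$ is the total reward in slot $t$. At most $a_n(s)$ units of part $s$ are ever spent, so Property 1 gives
$$\sum_tv(s,t)\le\delta_1\sum_na_n(s)\le C.\tag{18}$$

*Step 3: deleting slots.* Fix an offset $o\in\{0,\dots,H+K-1\}$. Let $I_k$ be the $H$ consecutive slots beginning at $o+(k-1)(H+K)$. Call the slots in $\bigcup_kI_k$ *kept*, and the others *deleted*.

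Generate $\mathbf z^1=0,\mathbf z^2,\dots$ by the scheduler's rule, using the states in $I_k$ as frame $k$. Because the states are i.i.d., this sequence has the same law as in the scheduler.

Let $Y_n(t)=\sum_{s\text{ kept}}A_n(s,t)$ and $\theta_n(t)=Y_n(t)/A_n(t)$. In a kept slot,
$$Y_n(t+1)\le f_n\big(Y_n(t)-\theta_n(t)p_n(t),\omega(t)\big).\tag{19}$$
In a deleted slot, $Y_n(t+1)\le\eta Y_n(t)$. We have $\mathbf Y=0$ at the start of $I_1$, and consecutive frames are separated by $K$ deleted slots. Since $\rho=\eta^K$, induction gives $\mathbf Y\le\mathbf z^k$ at the start of $I_k$.

Condition on the history before $I_k$. By (19) and $\theta_np_n\le Y_n$, the decisions $\boldsymbol\theta(t)\circ\mathbf P(t)$ for $t\in I_k$ form a causal policy that is feasible from $\mathbf z^k$. Property 2 then yields
$$\mathbb E\sum_{t\in I_k}\ \sum_{s\text{ kept}}v(s,t)\le\mathbb EJ(\mathbf z^k).\tag{20}$$

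*Step 4: averaging over offsets.* If $H+K\le s<t$, each of $s$ and $t$ is deleted for exactly $K$ offsets. Both are therefore kept for at least $H-K$ offsets. Sum (20) over the frames that meet $[0,\tau)$ and average over $o$. Using (18) for $s<H+K$, we obtain
$$\frac{H-K}{H+K}\Big(\mathbb E\sum_{t<\tau}\sum_nv_n(t)-(H+K)C\Big)\le\sum_{k=1}^{\lceil\tau/(H+K)\rceil}\mathbb EJ(\mathbf z^k).$$
Divide by $\tau$, let $\tau\to\infty$, and take the supremum over policies. This gives $(H-K)\Phi(\mathbf w)\le J^*$. ∎

### D. Proof of Proposition 2

Write $\Phi=\Phi(\mathbf w)\le C$. We show that each scheduler has expected reward at least
$$HL\Big(\alpha\Phi-\frac{4HC}{\sqrt M}\Big)-C.\tag{21}$$
This is at least $T(\alpha\Phi-4HC/\sqrt M)-H(M+1)C$, which by (6) is at least $T(\alpha\Phi-\delta)$.

**Scheduler II.** By Property 2, node $n$ earns at least $(1-\rho)\theta_{n,j}\hat v_{n,j}$ in slot $j$ of a frame. The vector $\mathbf z^k$ is independent of the samples and of the states in frame $k$. Lemmas 1 and 2 bound the expected reward from below by
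$$(1-\rho)\sum_{k=1}^L\Big[\frac{(H-K)\Phi-C\rho^{k-1}}2-\frac{4H^2C}{\sqrt M}\Big].$$
Since $(1-\rho)(1-K/H)/2\ge(1-\epsilon)^2/2\ge1/2-\epsilon$, this implies (21).

**Scheduler I.** We may assume $\kappa<\infty$. Put $\bar a_n=\mathbb Ea_n$. Conditional on the observation phase, let $\bar p_n$ and $\bar v_n$ be the mean power and reward of node $n$ under $\mathbf P(\boldsymbol\lambda^i,\omega)$, for uniform $i$ and a fresh state $\omega$.

*Step 1: mean power.* If $\lambda_n>\delta_1$, muting node $n$ improves any solution of (5) with $p_n>0$, by Properties 1 and 2. Hence $\lambda_n^i\le\delta_1+\gamma B\le2\delta_1$ for all $i$. From (7),
$$\frac1M\sum_i(p_n^i-a_n^i)\le\frac{2\delta_1}{\gamma M}=\frac{2B}{\sqrt M}.$$
The left side differs from $\bar p_n-\bar a_n$ by an average of $M$ martingale differences, each of variance at most $B^2$. Therefore
$$\mathbb E[\bar p_n-\bar a_n]^+\le3B/\sqrt M.\tag{22}$$

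*Step 2: mean reward.* A feasible policy spends at most $B_n$ in one slot, and in total no more than it has harvested. For every $\boldsymbol\lambda\ge0$, it follows that
$$\Phi\le\mathbb E\sum_n\big[v_n-\lambda_n(p_n-a_n)\big],\tag{23}$$
where $v_n$ and $p_n$ are evaluated at $\mathbf P(\boldsymbol\lambda,\omega)$. An additive solver error adds $\delta'$ to the right side.

Squaring (7) and summing gives
$$\frac1M\sum_{i,n}\lambda_n^i(p_n^i-a_n^i)\ge-\frac{\gamma NB^2}2=-\frac C{2\sqrt M}.$$
Since $\omega^i$ is independent of $\boldsymbol\lambda^i$, (23) now yields
$$\mathbb E\sum_n\bar v_n\ge\Phi-\frac C{2\sqrt M}.\tag{24}$$

*Step 3: the transmission phase.* Condition on the observation phase, and consider a node with $\bar p_n>0$. All other nodes have $\bar v_n=0$. Let $m_t$ be the mean of $\theta_n$ in transmission slot $t=0,1,\dots$. The current state and random index are independent of $\theta_n$, so (8) gives
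$$m_{t+1}=(1-b)m_t+\bar a_n/B_n,\qquad b:=\mathbb E\big[1-\tilde\eta_n(1-p_n/B_n)\big].$$
We have $(1-\tilde\eta_n)B_n=\max\{a_n,(1-\eta)B_n\}$ and $\tilde\eta_n\le\eta$. By (3),
$$\bar p_n\le bB_n\le\kappa\bar a_n+\eta\bar p_n\le(\kappa+\eta)\max\{\bar a_n,\bar p_n\}.$$

Summing the recursion, with $m_0=0$ and $m_L\le1$, gives $bB_n\sum_{t<L}m_t\ge L\bar a_n-B_n$. By Property 2 and $\bar v_n\le\delta_1\bar p_n$, the node's expected reward is at least
$$\begin{aligned}\bar v_n\sum_{t<L}m_t&\ge\frac L{\kappa+\eta}\cdot\frac{\bar v_n\bar a_n}{\max\{\bar a_n,\bar p_n\}}-\delta_1B_n\\&\ge\frac L{\kappa+\eta}\big(\bar v_n-\delta_1[\bar p_n-\bar a_n]^+\big)-\delta_1B_n.\end{aligned}$$
Sum over $n$ and apply (22) and (24). The result is (21) with $H=1$. ∎

### E. Proof of Proposition 3

We use the standard drift-plus-penalty argument [15]. Fix $\mathbf r\in\Lambda$, and condition on the queues at the start of an epoch.

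Along a subsequence, the policy that produces $\mathbf r$ has limiting average transfers $x^c_{[n,m]}\ge0$. Stability gives
$$r_n^c=\sum_mx^c_{[n,m]}-\sum_mx^c_{[m,n]}\qquad(n\ne c).$$
Consequently,
$$\sum_{n,c}Q_n^cr_n^c=\sum_{[n,m],c}(Q_n^c-Q_m^c)x^c_{[n,m]}\le g_{\max}V\Phi(\mathbf w)+\Theta ND.\tag{25}$$

Let $O_n^c$ and $I_n^c$ be the total output and input offered by our algorithm during the epoch. By (1), the final backlog is at most $[Q_n^c-O_n^c]^++I_n^c+TR_n^c$. Both $O_n^c$ and $I_n^c+TR_n^c$ are at most $\Theta$. The change $\Delta$ in $\frac12\sum_{n,c}(Q_n^c)^2$ therefore satisfies
$$\Delta\le N^2\Theta^2+T\sum_{n,c}Q_n^cR_n^c-\sum_{n,c}Q_n^c(O_n^c-I_n^c).$$
By the routing rule, the last sum is at least $g_{\max}V$ times the reward of the epoch. By Proposition 2, its conditional mean is at least $Tg_{\max}V(\alpha\Phi(\mathbf w)-\delta)$.

The admission rule gives
$$VU_n^c(R_n^c)-Q_n^cR_n^c\ge VU_n^c(\alpha r_n^c)-\alpha Q_n^cr_n^c.$$
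Combining these bounds with (25),
$$\mathbb E[\Delta\mid\mathbf Q]-TV\sum_{n,c}U_n^c(R_n^c)\le2N^2\Theta^2+TVg_{\max}\delta-TV\sum_{n,c}U_n^c(\alpha r_n^c).$$
Our choice of $V$ gives $2N^2\Theta^2=TV\delta$. Take expectations and sum over epochs, recalling that the queues start empty. Jensen's inequality and a supremum over $\mathbf r$ give (12). ∎

### F. Proof of Proposition 4

We reduce from Label Cover, in the following form, which follows from the PCP theorem and parallel repetition [19], [20].

> For every $s_0>0$ there is a constant $R$ with the following property. The input is a biregular bipartite graph of constant degree, with sides $\mathcal U$ and $\mathcal I$, and a map $\pi_{ui}:[R]\to[R]$ for each edge. A labeling $\ell$ satisfies edge $ui$ if $\pi_{ui}(\ell(u))=\ell(i)$. It is NP-hard to distinguish instances in which some labeling satisfies every edge (YES) from instances in which no labeling satisfies more than a fraction $s_0$ of the edges (NO).

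Fix an integer $k\ge5$, and put $\zeta=1/k$ and $s_0=\zeta^3$.

*Step 1: transmitters and modes.* Create one transmitter for each triple $(i,\phi,b)$, where $i\in\mathcal I$, $\phi:[R]\to[k]$, and $b\in[k]$. Their number is $N_0=|\mathcal I|k^{R+1}$. For $u\in\mathcal U$ and $\ell\in[R]$, define the *mode*
$$\mathcal M(u,\ell)=\big\{\big(i,\phi,\phi(\pi_{ui}(\ell))\big):\ i\text{ adjacent to }u,\ \phi:[R]\to[k]\big\}.$$
All modes have the same constant size $m\ge k$.

In a YES instance with satisfying labeling $\ell$, the set
$$\mathcal T=\{(i,\phi,\phi(\ell(i))):\ i\in\mathcal I,\ \phi:[R]\to[k]\}$$
has $\zeta N_0$ elements and contains $\mathcal M(u,\ell(u))$ for every $u$.

In a NO instance, we claim that every $\mathbf x\in[0,1]^{N_0}$ satisfies
$$\mathbb E_u\max_\ell\frac1m\sum_{n\in\mathcal M(u,\ell)}x_n\le\frac1{N_0}\sum_nx_n+\zeta,\tag{26}$$
where $u$ is uniform. The argument is that of the leftover hash lemma [21].

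Fix maximizers $\ell(u)$. Let $\nu_i$ be the law of $\pi_{ui}(\ell(u))$ when $u$ is a uniform neighbor of $i$. Giving each $i$ its most likely label shows that
$$\mathbb E_i\|\nu_i\|_2^2\le\mathbb E_i\|\nu_i\|_\infty\le s_0.$$
For uniform $\phi$, the variable $\nu_i(\phi^{-1}(b))$ has mean $1/k$ and variance at most $\|\nu_i\|_2^2/k$. By biregularity, the left side of (26) minus $N_0^{-1}\sum_nx_n$ equals
$$\mathbb E_{i,\phi}\sum_b\Big(\nu_i(\phi^{-1}(b))-\frac1k\Big)x_{(i,\phi,b)}\le\mathbb E_i\sqrt{k\|\nu_i\|_2^2}\le\sqrt{ks_0}=\zeta.$$
This proves (26).

*Step 2: the network.* Transmitter $n$ has links to its own receivers $(n,0),(n,1),\dots,(n,R)$, which harvest nothing. Each link carries a one-hop flow with utility $U(r)=r$. Set $\sigma^2=P_{\max}=R_{\max}=1$. The batteries are as follows.

- If $\eta<1$, put $q=1-\eta$ and $a_n\equiv q$, and take any $E_{\max}\ge1/(\xi\eta)$.
- If $\eta=1$, put $q=\zeta$ and $E_{\max}=1/\xi$. With probability $q$, a slot is a *charging* slot, in which every $a_n=1$ and all channel gains vanish. In all other slots, $a_n=0$.

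In both cases $B_n=1$, $\mathbb Ea_n=q$, and $\kappa=1$. Put $\Gamma_0=\zeta^2qm$. The remaining states are of two kinds, and all unspecified power gains are zero.

- *Contended state $u$*, with probability $\zeta q/|\mathcal U|$ for each $u\in\mathcal U$. For each $\ell$ and each $n\in\mathcal M(u,\ell)$, receiver $(n,\ell)$ hears $n$ with gain $\zeta$. It hears every transmitter outside $\mathcal M(u,\ell)$ with gain 1.
- *Open state*, with the remaining probability, which is at least $1-2\zeta$. Receiver $(n,0)$ hears $n$ with gain $g_0=\eta\Gamma_0/(qN_0)\le\zeta$.

In a contended state, at most $Rm$ links have nonzero gain. In the open state, distinct transmitters do not interfere. The construction has polynomial size and all the structural properties stated in the proposition.

*Step 3: YES instances.* In contended state $u$, each member $n$ of $\mathcal M(u,\ell(u))$ spends its whole battery on its link to $(n,\ell(u))$. In the open state, each transmitter $n\notin\mathcal T$ spends its whole battery on its link to $(n,0)$. There are no other transmissions.

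No active link suffers interference, and each signal-to-noise ratio $x$ is at most $\zeta$. Its rate is therefore at least $(1-\zeta)x$.

A member of $\mathcal T$ is emptied with probability at most $\zeta q$ per slot, independently of its level. Hence
$$\mathbb EA_n(t+1)\ge(1-q-\zeta q)\,\mathbb EA_n(t)+q.$$
Its long-run mean level is at least $1/(1+\zeta)\ge1-\zeta$. The contended slots thus contribute throughput at least $(1-\zeta)^2\Gamma_0$.

In an open slot, each of the $(1-\zeta)N_0$ other transmitters spends at least the harvest of the preceding slot. The open slots contribute at least
$$(1-\zeta)g_0\cdot(1-\zeta)N_0\cdot q(1-2\zeta)\ge\eta\Gamma_0(1-4\zeta).$$

These rates are attained with bounded queues: admit one unit per flow initially, and thereafter replace whatever is sent. Hence
$$U^{opt}\ge\Gamma:=(1+\eta)(1-4\zeta)\Gamma_0.$$

*Step 4: NO instances.* Consider any causal policy. We may assume it is silent in charging slots. In contended state $u$, put
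$$y=\max_\ell\sum_{n\in\mathcal M(u,\ell)}p_n,\qquad d=\sum_np_n-y.$$
Every link with nonzero gain sees interference at least $d$. By (4), the sum rate is at most
$$\frac{\zeta(y+d)}{1+d}\le\zeta(y+1).$$
In the open state, the sum rate is at most $g_0\sum_np_n$.

The vector $\mathbf A(t)$ is independent of $\omega(t)$, and $p_n(t)\le A_n(t)\le1$. Apply (26) with $\mathbf x=\mathbf A(t)$, and use $1/m\le\zeta$. The expected sum rate in slot $t$ is then at most
$$\Gamma_0\Big[2\zeta+\frac1{N_0}\sum_n\Big(\mathbb EA_n(t)+\frac\eta q\,\mathbb Ep_n(t)\Big)\Big].\tag{27}$$

In both battery constructions,
$$\mathbb EA_n(t+1)=(1-q)\,\mathbb EA_n(t)-\eta\,\mathbb Ep_n(t)+q.$$
Summing from $A_n(0)=0$ gives, for every horizon $\tau$,
$$\sum_{t<\tau}\Big(\mathbb EA_n(t)+\frac\eta q\,\mathbb Ep_n(t)\Big)\le\tau.$$
By (27), the expected average throughput over every horizon is at most
$$(1+2\zeta)\Gamma_0=\frac{1+2\zeta}{(1+\eta)(1-4\zeta)}\,\Gamma.$$
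For sufficiently large constant $k$, this is at most $\big(\frac1{1+\eta}+\epsilon\big)\Gamma$. ∎

## References

[1] X. Wang, T. Ma, R. Zhang, and X. Zhou, "Stochastic online control for energy-harvesting wireless networks with battery imperfections," arXiv:1605.08513, 2016.

[2] J. Yang and S. Ulukus, "Optimal packet scheduling in an energy harvesting communication system," *IEEE Trans. Commun.*, 2012.

[3] B. Devillers and D. Gündüz, "A general framework for the optimization of energy harvesting communication systems with battery imperfections," *J. Commun. Netw.*, 2012.

[4] M. Gatzianas, L. Georgiadis, and L. Tassiulas, "Control of wireless networks with rechargeable batteries," *IEEE Trans. Wireless Commun.*, 2010.

[5] L. Huang and M. J. Neely, "Utility optimal scheduling in energy-harvesting networks," *IEEE/ACM Trans. Netw.*, 2013.

[6] J. Qin, Y. Chow, J. Yang, and R. Rajagopal, "Control of generalized energy storage networks," arXiv:1504.05661, 2015.

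[7] D. Shaviv and A. Özgür, "Universally near optimal online power control for energy harvesting nodes," *IEEE J. Sel. Areas Commun.*, 2016.

[8] K. Asgari and M. J. Neely, "Online constrained control of storage systems via simplex disturbance-action policies," arXiv:2609.07690, 2026.

[9] P. Rusmevichientong, M. Sumida, and H. Topaloglu, "Dynamic assortment optimization for reusable products with random usage durations," *Management Science*, 2020.

[10] J. Jiang, "Constant approximation for network revenue management with Markovian-correlated customer arrivals," arXiv preprint, 2023.

[11] S. Cetin, Y. Chen, and D. A. Goldberg, "Online stochastic packing and combinatorial allocation with general correlations," arXiv:2508.13458.

[12] J. Zhang and P. Jaillet, "Efficient online mirror descent stochastic approximation for multi-stage stochastic programming," arXiv:2506.15392.

[13] C. Papadimitriou, T. Pollner, A. Saberi, and D. Wajc, "Online stochastic max-weight bipartite matching: Beyond prophet inequalities," *Proc. ACM EC*, 2021.

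[14] E. Sun, Z. G. Tang, and Y. Wang, "Combinatorial philosopher inequalities," arXiv preprint, 2025.

[15] M. J. Neely, *Stochastic Network Optimization with Application to Communication and Queueing Systems*. Morgan & Claypool, 2010.

[16] X. Lin and N. B. Shroff, "The impact of imperfect scheduling on cross-layer congestion control in wireless networks," *IEEE/ACM Trans. Netw.*, 2006.

[17] P. Massart, "The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality," *Ann. Probab.*, 1990.

[18] M. Kearns, Y. Mansour, and A. Y. Ng, "A sparse sampling algorithm for near-optimal planning in large Markov decision processes," *Machine Learning*, 2002.

[19] R. Raz, "A parallel repetition theorem," *SIAM J. Comput.*, 1998.

[20] U. Feige, "A threshold of ln n for approximating set cover," *J. ACM*, 1998.

[21] R. Impagliazzo, L. A. Levin, and M. Luby, "Pseudo-random generation from one-way functions," *Proc. ACM STOC*, 1989.
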